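\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathbf M}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Control by a time independent drift]{A monotonicity formula and exact control of the heat equation by a time independent drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
(a). We study the heat equation with a gradient drift on a complete, connected Riemannian manifold, using the potential $W=W(x)$ of the drift as a time independent control. For every compactly supported initial probability measure and every $T>0$, we determine the probability densities that can be reached at time $T$ with a locally bounded $W$. They are exactly those whose logarithm is locally bounded. If the target is smooth, then so is $W$. Nothing is assumed on the curvature or on the rate of decay of the target. The proof rests on a monotonicity formula for the time derivative of the logarithm of a positive solution.

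(b). These targets can also be reached from initial densities with unbounded support, provided that the target satisfies a Poincar\'e inequality and the ratio of the initial density to the target lies in $L^p$ of the target for some $p>1$.

(c). As a byproduct, every smooth positive function on a closed, connected manifold is the heat kernel of a Schr\"odinger operator with smooth potential, at any prescribed pole and time.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with an exact control problem for the heat equation with a gradient drift, or Fokker--Planck equation. Given a probability measure $u_0$, a probability density $z$ and a time $T>0$, one looks for a function $W$ such that
\begin{equation}\label{cp}
\begin{cases}
\partial_t u=\Delta u+\dv(u\nabla W), & (x,t)\in \M\times(0,T],\\
u(\cdot,0)=u_0,\\
u(\cdot,T)=z.
\end{cases}
\end{equation}
For $\M=\R^n$ this says that the Langevin diffusion
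\begin{equation}\label{sde}
dX_t=-\nabla W(X_t)\,dt+\sqrt2\,dB_t
\end{equation}
has law $u_0$ at time $0$ and law $z\,dx$ at time $T$.

If the drift may depend on time, there is a well developed theory, which includes Schr\"odinger bridges. See \cite{Da}, \cite{Po}, \cite{EKKB}, \cite{DL} and their references. If the time is infinite, the stationary choice $W=-\log z$ works, since $z$ is then the equilibrium. We are interested in controls that are independent of time and act in finite time.

For the heat equation with a source term, this issue was raised by Q.~S.~Zhang \cite{Zh}. His answer can be summarized as follows.

{\it On a compact manifold, a state $z$ with $|\Delta^jz|\le CA^jj!$ for all $j$ can be reached from any $L^2$ initial value by a source which vanishes up to some time and is independent of $t$ afterwards. In general, the source cannot be confined to a proper subdomain.}

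A source term creates and destroys mass, so it is not available for steering a probability distribution. The corresponding questions for \eqref{cp} are these.

Question 1: Which states can be reached in a given time by a drift that does not depend on time?

Question 2: How large is this drift, and how can it be found?

The final state now depends nonlinearly on the control. Moreover, the control and the target are both single functions of $x$, so there is no spare freedom to exploit.

The closest results known to us concern other equations. In one dimension, Monroe \cite{Mo}, Ekstr\"om, Hobson, Janson and Tysk \cite{EHJT}, and Noble \cite{No} produce a given law at a fixed time by a time homogeneous generalized diffusion. Their unknown is the speed measure, whereas the noise in \eqref{sde} is fixed. For the continuity equation, De Nitti and Fern\'andez-Real \cite{DF} join two continuous densities, positive on their convex supports, by an autonomous vector field. Their field is built along optimal transport rays and may be singular, and there is no diffusion. One can also view \eqref{cp} as an inverse coefficient problem with final overdetermination. The classical results on such problems need monotonicity conditions or are local; see \cite{Ru}, \cite{Is}, \cite{CY}.

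Our main goal is to answer Question 1 for locally bounded $W$. Let $\M$ be complete and connected, and let $u_0$ have compact support; for example, $u_0$ may be a point mass. We prove that a probability density $z$ is reachable at time $T$ if and only if $\log z$ is locally bounded. In particular, {\it every smooth positive probability density on $\R^n$ is the law at time $T$ of a nonexploding diffusion \eqref{sde}, with smooth $W$, started at any given point.} On a compact manifold with a smooth positive target, we also answer a part of Question 2. The drift is $O(T^{-2})$ as $T\to0$. For large $T$ it is unique and is the limit of an explicit iteration. See Section 2.

As in \cite{Ru}, \cite{Is} and \cite{Zh}, we read the equation at $t=T$ as an equation for the control:
\[
\dv\big(z\nabla(W+\log z)\big)=\partial_tu(\cdot,T).
\]
The difficulty is to bound the right hand side while nothing is known about $W$. Estimates of Li--Yau type need information on the Hessian of $W$, and local parabolic estimates deteriorate as the drift grows. Our main tool is a monotonicity formula, Lemma \ref{lemono}, which involves no curvature, no dimension and no derivative of $W$. It shows that $\partial_t\log u(\cdot,T)$ is sublinear in $W+\log z$, up to a factor which is bounded in every $L^q$, $q<\infty$. The elliptic Harnack inequality then gives an a priori bound for $W$, and the Leray--Schauder theorem gives existence.

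In Section 3 we allow initial densities with unbounded support, assuming a Poincar\'e inequality for $z$ and $u_0/z\in L^p(z\,dx)$ for some $p>1$. This covers the passage from a Gaussian to a Gaussian smoothing of any compactly supported measure. In Section 4 the same formula is used to prescribe the heat kernel of a Schr\"odinger operator on a closed manifold.

\section{The states reachable from a compactly supported measure}

We begin with the notation. Throughout, $\M$ is a complete, connected, $n$ dimensional Riemannian manifold without boundary, and $dx$ is its volume measure. We write $g_\pm=\max\{\pm g,0\}$ and $L^q(z)=L^q(z\,dx)$. The letter $C$ stands for positive constants which may vary from line to line.

For $W\in L^\infty_{loc}(\M)$ put $d\pi=e^{-W}dx$. Let $L$ be the nonpositive self-adjoint operator in $L^2(\pi)$ given by the closure of the form $\int|\nabla\varphi|^2d\pi$ on $C_0^\infty(\M)$. For smooth $W$ it is $L=\Delta-\nabla W\cdot\nabla$. Let $G(x,t,y)$ be the kernel of $e^{tL}$ with respect to $\pi$.

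Nonnegative weak solutions of $\partial_th=Lh$ satisfy the parabolic Harnack inequality and H\"older estimate locally, with constants that depend only on the local geometry and a local bound for $|W|$; see \cite{Sa}. Thus $G$ is symmetric, positive and continuous. Since $\int G(x,t,y)\,d\pi(x)\le1$, the Harnack inequality also gives
\begin{equation}\label{gub}
G(x,t,y)\le C\qquad\text{for }(x,t)\in K,\ y\in\M.
\end{equation}
Here $K$ is any compact subset of $\M\times(0,\infty)$, and $C$ depends on $W$ only through a local bound for $|W|$.

By the solution of the first two lines of \eqref{cp} we mean
\begin{equation}\label{defu}
u=e^{-W}h,\qquad h(x,t)=\int G(x,t,y)\,du_0(y).
\end{equation}
For smooth $W$ this is the density of the diffusion with generator $L$ and initial law $u_0$. Adding a constant to $W$ leaves $u$ unchanged and adds the same constant to $\log h$.

\begin{theorem}\label{thmain}
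Let $T>0$, let $u_0$ be a probability measure with compact support in $\M$, and let $z$ be a probability density on $\M$.

(a). There exists $W\in L^\infty_{loc}(\M)$, independent of time, such that $u(\cdot,T)=z$ if and only if $\log z\in L^\infty_{loc}(\M)$.

(b). For every such $W$, the function $W+\log z$ is locally H\"older continuous, and $\int u(x,t)\,dx=1$ for all $t>0$. Moreover, $W$ is smooth if and only if $z$ is smooth.

(c). Suppose $\M$ is compact and $z$ is smooth and positive. There are constants $C$ and $T_0$, depending only on $\M$ and $z$, with the following properties. Every $W$ in (a) satisfies
\begin{equation}\label{cost}
\|\nabla(W+\log z)\|_\infty\le C\,(T^{-1}+T^{-2}).
\end{equation}
If $T\ge T_0$, then $W$ is unique up to an additive constant, and $\nabla W_m\to\nabla W$ uniformly at a geometric rate, where
\begin{equation}\label{iter}
W_0=-\log z,\qquad \dv(z\nabla W_{m+1})=\partial_tu^{(m)}(\cdot,T)-\Delta z,
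\end{equation}
and $u^{(m)}$ is the solution \eqref{defu} with potential $W_m$.
\end{theorem}

\begin{remark}
If $\M$ is compact, then $u_0$ is an arbitrary probability measure. If $\M$ is noncompact, then $\pi$ need not be finite. For instance, a Gaussian on $\R$ with variance greater than $2T$ is reached from a point by a repelling linear drift.
\end{remark}

\begin{remark}
As in \cite{Zh}, the control must in general act everywhere. Indeed $\|h(\cdot,T/2)\|^2_{L^2(\pi)}=\int h(\cdot,T)\,du_0$ is finite, so the spectral theorem gives $\|L^jh(\cdot,T)\|_{L^2(\pi)}\le C(2/T)^jj!$. If $W$ is constant on a ball $\omega$, it follows that $\|\Delta^jz\|_{L^2(\omega)}\le C(2/T)^jj!$ for all $j$. This fails for a general smooth $z$.
\end{remark}

The proof uses five lemmas. In them, $D$ is either a bounded, connected, smooth domain in $\M$, or all of $\M$ if $\M$ is compact. When we work on $D$, the operator $L$ and its kernel $G$ carry the Neumann condition $\partial_\nu h=0$, so mass is conserved. The first lemma is the monotonicity formula.

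\begin{lemma}\label{lemono}
Let $W\in C^\infty(\overline D)$, and let $h$ be a smooth positive solution of $\partial_th=Lh$ on $\overline D\times[t_0,T]$ with $\partial_\nu h=0$. For any real number $a$, put
\[
\Psi=a\,(t-t_0)\,\partial_t\log h+\frac{a^2}4\log h .
\]
Then
\begin{equation}\label{mono}
\frac d{dt}\int_De^\Psi h\,d\pi=-\int_D\Big|\nabla\Psi+\frac a2\nabla\log h\Big|^2e^\Psi h\,d\pi .
\end{equation}
In particular,
\begin{equation}\label{mono2}
\int_D e^{a(T-t_0)\partial_t\log h}\,h^{1+a^2/4}\,d\pi\,\Big|_{t=T}\le\int_Dh(\cdot,t_0)^{1+a^2/4}\,d\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $f=\log h$. Then $f_t=Lf+|\nabla f|^2$. Since $W$ does not depend on time, $f_{tt}=Lf_t+2\nabla f\cdot\nabla f_t$. Hence
\[
\Psi_t=L\Psi+2\nabla f\cdot\nabla\Psi+af_t-\frac{a^2}4|\nabla f|^2 .
\]
Write $d\sigma=e^\Psi h\,d\pi$. As $\partial_\nu h=\partial_\nu\Psi=0$, integration by parts gives
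\[
\int L\Psi\,d\sigma=-\int\big(|\nabla\Psi|^2+\nabla\Psi\cdot\nabla f\big)d\sigma,
\]
\[
\int f_t\,d\sigma=\int e^\Psi Lh\,d\pi=-\int\nabla\Psi\cdot\nabla f\,d\sigma .
\]
The left hand side of \eqref{mono} is therefore
\[
\int(\Psi_t+f_t)\,d\sigma=-\int\Big(|\nabla\Psi|^2+a\nabla\Psi\cdot\nabla f+\frac{a^2}4|\nabla f|^2\Big)d\sigma. \qedhere
\]
\end{proof}

\begin{remark}
The terms of order $a^2$ in \eqref{mono2} say that $2(T-t_0)^2\int h_t^2/h\,d\pi$, evaluated at $t=T$, is at most the decrease of $\int h\log h\,d\pi$ over $[t_0,T]$. This special case is known in stochastic thermodynamics, where it is obtained by perturbing the drift along the probability current so as to rescale time; see \cite{DS}, \cite{NH}. That device also lies behind \eqref{mono}. An $L^2$ bound is not enough for the elliptic estimates below when $n\ge4$, which is why we need the exponential form.
\end{remark}

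The next lemma turns \eqref{mono2} into estimates in which $h$ appears only at the final time. Its constants are independent of $D$, $n$ and $W$.

\begin{lemma}[main lemma]\label{lemain}
Let $W\in C^\infty(\overline D)$, let $u_0$ be a probability measure on $\overline D$, and define $u,h$ by \eqref{defu}. Put
\[
z=u(\cdot,T),\qquad g=\log h(\cdot,T)=W+\log z,\qquad w=\partial_t\log h(\cdot,T).
\]
Then
\begin{equation}\label{ell}
\dv(z\nabla g)=zw\ \text{ in }D,\qquad\partial_\nu g=0\ \text{ on }\partial D,
\end{equation}
\begin{equation}\label{expg}
\int_D e^gz\,dx\le\int e^g\,du_0 .
\end{equation}
There is an absolute constant $C$ such that, for all $1\le q<\infty$,
\begin{equation}\label{wosc}
\|w\|_{L^q(z)}\le\frac{Cq}T\,(1+\osc g)^{1/2},
\end{equation}
and the function $F=|w|\,(1+g_-)^{-2/3}$ satisfies
\begin{equation}\label{Fq}
\|F\|_{L^q(z)}\le\frac{Cq^2}T\,\big(1+\|g_+\|_{L^q(u_0)}\big)^{2/3}.
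\end{equation}
\end{lemma}

\begin{proof}
We proceed in three steps. We will use the following consequence of the inequality $s^q\le q^qe^s$: if $Y\ge0$ is a random variable with $\E e^Y\le9$, then $\|Y\|_q\le9q$.

\medskip
{\it Step 1. Proof of \eqref{ell}, \eqref{expg} and \eqref{wosc}.}

Since $z\nabla g=e^{-W}\nabla h(\cdot,T)$, equation \eqref{ell} is the equation for $h$ at time $T$. By symmetry and the semigroup property,
\begin{equation}\label{half}
\int h(\cdot,T/2)^2\,d\pi=\int h(\cdot,T)\,du_0=\int e^g\,du_0 .
\end{equation}
The $L^2(\pi)$ norm of $h$ does not increase, and $\int h(\cdot,T)^2d\pi=\int e^gz\,dx$. This gives \eqref{expg}.

For \eqref{wosc} we may add a constant to $W$ so that $\max g=0$. Then $h(\cdot,T/2)$ has norm at most $1$ in $L^1(\pi)$ and in $L^2(\pi)$, hence in the intermediate spaces. Apply \eqref{mono2} with $t_0=T/2$ and with both $a$ and $-a$, where $a=(1+\osc g)^{-1/2}$. We obtain
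\[
\int e^{aT|w|/2}z\,dx\le2e^{1/4},
\]
and \eqref{wosc} follows. In the remaining steps no normalization of $g$ is imposed.

\medskip
{\it Step 2. Splitting $u_0$ along the level sets of $g$.}

Let $K_1=\{g\le1\}$ and $K_i=\{i-1<g\le i\}$ for $i\ge2$. Put $\alpha_i=u_0(K_i)$, and keep only the finitely many $i$ with $\alpha_i>0$. Let $h_i$ be given by \eqref{defu} with $u_0$ restricted to $K_i$, so that $h=\sum h_i$. As in \eqref{half},
\[
\int h_i(\cdot,T/2)\,d\pi=\alpha_i,\qquad
\int h_i(\cdot,T/2)^2\,d\pi=\int_{K_i}h_i(\cdot,T)\,du_0\le e^i\alpha_i .
\]
By H\"older's inequality,
\begin{equation}\label{hib}
\int h_i(\cdot,T/2)^{1+b}\,d\pi\le e^{ib}\alpha_i,\qquad 0\le b\le1.
\end{equation}

Let $\theta_i=h_i(\cdot,T)/h(\cdot,T)$. Give the set of pairs $(x,i)$ the probability measure $\theta_i(x)z(x)\,dx$, with expectation $\E$. Then $x$ has law $z\,dx$, and $i$ has law $(\alpha_i)$. Define the random variables
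\[
y=\frac T2\,\partial_t\log h_i(x,T),\qquad m=i+g_-(x)+\log\frac1{\theta_i(x)}\ \ge1 .
\]
Since $\partial_th=\sum\partial_th_i$, we have
\begin{equation}\label{cond}
\frac T2\,w(x)=\E[\,y\,|\,x\,].
\end{equation}
Also $e^{-i}h_i(x,T)\ge e^{-m}$. Apply \eqref{mono2} to each $h_i$, with $t_0=T/2$ and with $\pm a$. Using \eqref{hib} and summing over $i$, we find
\begin{equation}\label{expy}
\E\exp\Big(a|y|-\frac{a^2}4m\Big)\le2,\qquad0<a\le2 .
\end{equation}

\medskip
{\it Step 3. Proof of \eqref{Fq}.}

For $l=0,1,\dots$, take $a=2^{-l}$ in \eqref{expy} and restrict to the event $4^l\le m<4^{l+1}$. On this event $a\ge m^{-1/2}$ and $a^2m/4\le1$. So the integral of $e^{|y|/\sqrt m}$ over it is at most $2e$. Multiplying by $4^{-l}$ and summing gives $\E[m^{-1}e^{|y|/\sqrt m}]\le8$.

Now set
\[
Y=\Big(\frac{|y|}{\sqrt m}-\log m\Big)_+,\qquad Z=\Big(\log\frac1{\theta_i}-i\Big)_+ .
\]
Then $\E e^Y\le9$ and $\E e^Z\le1+\sum_ie^{-i}\le2$. We have $m\le2i(1+g_-)(1+Z)$ and $\log m\le6m^{1/6}$. Hence
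\[
|y|\le6m^{2/3}(1+Y)\le12\,(1+g_-)^{2/3}\,i^{2/3}(1+Y)(1+Z).
\]
By \eqref{cond}, Jensen's inequality and H\"older's inequality,
\[
\frac T2\|F\|_{L^q(z)}\le12\,\|i\|_q^{2/3}\,\|1+Y\|_{6q}\,\|1+Z\|_{6q}\le Cq^2\|i\|_q^{2/3}.
\]
Finally, $i\le1+g_+$ on $K_i$, so $\|i\|_q\le1+\|g_+\|_{L^q(u_0)}$.
\end{proof}

We can now solve the control problem on $D$ for smooth targets.

\begin{lemma}\label{leD}
Let $z\in C^\infty(\overline D)$ be a probability density which is positive on $\overline D$, and let $u_0$ be a probability measure on $\overline D$. Then there is $W\in C^\infty(\overline D)$ such that $u(\cdot,T)=z$. Every such $W$ satisfies \eqref{cost}, with $C$ depending only on $D$ and $z$.
\end{lemma}

\begin{proof}
Fix $q=n+1$.

\medskip
{\it Step 1. The a priori bound.}

Let $W$ be smooth, with $u(\cdot,T)=z$. By the $W^{2,q}$ estimate for the Neumann problem \eqref{ell}, and by \eqref{wosc},
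\[
\|\nabla g\|_\infty\le C\|w\|_{L^q(z)}\le\frac CT\,(1+\|\nabla g\|_\infty)^{1/2}.
\]
This implies \eqref{cost}. The constant does not depend on $u_0$.

\medskip
{\it Step 2. A compact map.}

Let $X=\{g\in C^1(\overline D):\int gz\,dx=0\}$, with norm $\|\nabla g\|_\infty$. For $g\in X$ put $W=g-\log z$. The equation for $u$ becomes
\begin{equation}\label{ug}
\partial_tu=\mathcal A_gu:=\dv\big(z\nabla(u/z)+u\nabla g\big),
\end{equation}
with zero flux on $\partial D$. This is a fixed smooth equation perturbed by a bounded drift, and it also makes sense for complex $g$. Let $S_g(t)$ be its semigroup.

The Duhamel series in powers of $\nabla g$ converges, because the gradient of the unperturbed kernel obeys a Gaussian bound with an extra factor $t^{-1/2}$. Hence, for $t>0$, $S_g(t)$ maps finite measures to $L^\infty$. The form of $\mathcal A_g$ is sectorial, so $S_g'(t)$ is bounded on $L^2$. Both operators are holomorphic in $g$ and bounded for $g$ in bounded sets. For the solution with initial measure $\mu$, it follows that
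\begin{equation}\label{fact}
\partial_tu(\cdot,T)=S_g(T/3)\,S_g'(T/3)\,S_g(T/3)\,\mu\in L^\infty(D)
\end{equation}
has the same two properties. This function has integral zero.

Let $\Phi(g,\mu)\in X$ be the solution $\tilde g$ of
\[
\dv(z\nabla\tilde g)=\partial_tu(\cdot,T),\qquad\partial_\nu\tilde g=0 .
\]
The map $\Phi$ is linear in $\mu$. It is continuous and compact in $g$, since $W^{2,q}(D)$ embeds compactly in $C^1(\overline D)$.

\medskip
{\it Step 3. The fixed points.}

For real $g$, the operator $\mathcal A_g$ is self-adjoint and nonpositive in $L^2(e^Wdx)$. Its null space is spanned by $e^{-W}$. Suppose $g=s\Phi(g,\mu)$, where $0\le s\le1$ and $\mu$ is a probability measure. Then $g\in W^{2,q}$ and $\partial_\nu g=0$. So $z$ is in the domain of $\mathcal A_g$, with $\mathcal A_gz=\dv(z\nabla g)$, and
\begin{equation}\label{ker}
\mathcal A_g\big(z-s\,u(\cdot,T)\big)=0 .
\end{equation}

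If $\mu=z\,dx$, then \eqref{ker} reads $(1-se^{T\mathcal A_g})\mathcal A_gz=0$. The spectral theorem gives $\mathcal A_gz=0$, and so $g=0$.

If $s=1$, then $z-u(\cdot,T)$ is a multiple of $e^{-W}$ with integral zero. Thus $u(\cdot,T)=z$. In this case $g$ is smooth. Indeed, $g\in C^{1,\alpha}$ to begin with. If $g\in C^{k,\alpha}$, the Schauder estimates give $\partial_th(\cdot,T)\in C^{k,\alpha}$, because $\partial_th$ solves the same equation as $h$. Then $w=e^{-g}\partial_th(\cdot,T)\in C^{k,\alpha}$, and \eqref{ell} gives $g\in C^{k+2,\alpha}$.

Join the zero map to $\Phi(\cdot,u_0)$, first by $s\Phi(\cdot,z\,dx)$ and then by $\Phi(\cdot,(1-s)z\,dx+su_0)$, with $0\le s\le1$. Along the first path the only fixed point is $0$. Along the second, all fixed points are bounded by Step 1. The Leray--Schauder theorem \cite[Theorem 11.6]{GT} gives a fixed point of $\Phi(\cdot,u_0)$.
\end{proof}

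The constant in Lemma \ref{leD} depends on $D$ and on derivatives of $z$. To pass to the limit we need a local bound, and the convergence of heat kernels.

\begin{lemma}\label{leloc}
Let $\Omega'\Subset\Omega\Subset\M$ be connected open sets, and let $\Lambda\ge1$. Suppose $\Lambda^{-1}\le z\le\Lambda$ in $\Omega$, and $g\in C^1(\Omega)$ is a weak solution of $\dv(z\nabla g)=zw$, where $|w|\le F(1+|g|)$. Assume
\[
\|F\|_{L^{n+1}(\Omega)}+\|g_+\|_{L^2(\Omega)}\le\Lambda,\qquad\sup_{\Omega'}g\ge-1 .
\]
Then $\|g\|_{C^\alpha(\Omega')}\le C$, where $\alpha>0$ and $C$ depend only on $\Omega'$, $\Omega$ and $\Lambda$.
\end{lemma}

\begin{proof}
Put $f=zw/(1+|g|)$ and $c=f\operatorname{sgn}g$. Then $\dv(z\nabla g)=cg+f$, and $c,f$ are bounded in $L^{n+1}(\Omega)$. Since $n+1>n/2$, the De Giorgi--Moser estimates apply to this linear equation; see \cite{Se}.

Choose connected open sets $\Omega'\Subset\Omega_1\Subset\Omega_2\Subset\Omega$. The local maximum principle bounds $\sup_{\Omega_2}g$ by a constant $S$, in terms of $\|g_+\|_{L^2(\Omega)}$. The function $v=S-g$ is nonnegative in $\Omega_2$ and solves $\dv(z\nabla v)=cv-(cS+f)$. The Harnack inequality gives
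\[
\sup_{\Omega_1}v\le C\big(\inf_{\Omega_1}v+1\big)\le C(S+2).
\]
Thus $|g|\le C$ in $\Omega_1$, and the interior H\"older estimate finishes the proof.
\end{proof}

\begin{lemma}\label{lestab}
Let $D_j$ be an increasing sequence of bounded, connected, smooth domains exhausting $\M$, or let $D_j=\M$ for all $j$. Suppose the functions $W_j\in L^\infty_{loc}(\overline{D_j})$ are locally bounded uniformly in $j$, and $W_j\to W$ a.e. Then the corresponding heat kernels $G_j$, with the Neumann condition on $\partial D_j$, converge locally uniformly to the heat kernel $G$ of $W$ on $\M$.
\end{lemma}

\begin{proof}
By \eqref{gub}, the H\"older estimate and symmetry, the $G_j$ are locally bounded and equicontinuous. Let $G_\infty$ be the limit of a subsequence. For $\varphi\in C_0^\infty(\M)$, let $v_j(x,t)=\int G_j(x,t,y)\varphi(y)\,d\pi_j(y)$. Then $|v_j|\le\|\varphi\|_\infty$, and
\[
\int v_j(\cdot,t)^2\,d\pi_j+2\int_0^t\!\!\int|\nabla v_j|^2\,d\pi_j\,ds=\int\varphi^2\,d\pi_j .
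\]
Along the subsequence, $v_j$ tends pointwise to $v=\int G_\infty\varphi\,d\pi$, and $\nabla v_j\to\nabla v$ weakly in $L^2_{loc}$. So $v$ is a weak solution of $\partial_tv=Lv$ with initial value $\varphi$. By lower semicontinuity, $v\in L^2(0,t;H^1(\pi))$ for every $t$.

Since $\M$ is complete, there are compactly supported cutoff functions tending to $1$ whose gradients tend uniformly to $0$. Hence $C_0^\infty(\M)$ is dense in $H^1(\pi)$. Uniqueness of finite energy solutions now gives $v=e^{tL}\varphi$. Therefore $G_\infty=G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}, part (a)]
If $u(\cdot,T)=z$, then $\log z=\log h(\cdot,T)-W$. This is locally bounded, because $h$ is positive and continuous.

Conversely, let $\log z\in L^\infty_{loc}$. If $\M$ is compact, put $D_j=\M$. Otherwise, take an exhaustion $D_j$ as in Lemma \ref{lestab}, with $\supp u_0\subset D_1$. By mollifying and normalizing, choose probability densities $z_j$, smooth and positive on $\overline{D_j}$, such that $z_j\to z$ a.e.\ and in $L^1(\M)$, and $\log z_j$ is locally bounded uniformly in $j$.

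Lemma \ref{leD} gives smooth potentials $W_j$ which steer $u_0$ to $z_j$ on $D_j$. Add a constant to $W_j$ so that $g_j=W_j+\log z_j$ satisfies
\[
\max_{\supp u_0}g_j=0 .
\]
Then \eqref{expg} and \eqref{Fq} give
\[
\int_{D_j}e^{g_j}z_j\,dx\le1,\qquad\|F_j\|_{L^{n+1}(z_j)}\le\frac{C(n+1)^2}T .
\]
Let $\Omega'\Subset\Omega\Subset\M$ be connected open sets with $\supp u_0\subset\Omega'$. For large $j$, the hypotheses of Lemma \ref{leloc} hold with $\Lambda$ independent of $j$. Hence a subsequence of $g_j$ converges locally uniformly on $\M$ to a continuous function $g$.

Put $W=g-\log z$. By Lemma \ref{lestab},
\[
e^{g(x)}=\lim_j\int G_j(x,T,y)\,du_0(y)=\int G(x,T,y)\,du_0(y)=h(x,T).
\]
Therefore $u(\cdot,T)=e^{g-W}=z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}, part (b)]
The function $g=W+\log z=\log h(\cdot,T)$ is locally H\"older continuous.

Next, $1-\int G(x,t,y)\,d\pi(x)$ is a nonnegative solution in the variables $(y,t)$. Since $\int z\,dx=1$, it vanishes at some point $(y_0,T)$. By the Harnack inequality it vanishes for all $t<T$. By the semigroup property it vanishes for all $t$. So mass is conserved.

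If $W$ is smooth, then $h$ and $z$ are smooth. Suppose $z$ is smooth. The coefficients of $L$ are symmetric and independent of time, so $\partial_th$ is again a weak solution, and is locally bounded. Thus $\dv(z\nabla g)=zw$ holds with $w$ locally bounded, and $g\in C^{1,\alpha}_{loc}$. The bootstrap in Step 3 of Lemma \ref{leD} shows that $g$ and $W$ are smooth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}, part (c)]
By (b), every $W$ in (a) is smooth. So \eqref{cost} is contained in Lemma \ref{leD}, whose notation we now use with $D=\M$.

Let $\lambda_1>0$ be the first nonzero eigenvalue of $-z^{-1}\dv(z\nabla\,\cdot)$, and put $\varepsilon=\sqrt{\lambda_1}/2$. Let $g$ be complex valued with $\|\nabla g\|_\infty\le\varepsilon$, and let $u$ solve \eqref{ug}. The function $v=\partial_tu/z$ satisfies $\int vz\,dx=0$. With norms in $L^2(z)$, we get
\[
\frac12\frac d{dt}\|v\|^2\le-\|\nabla v\|^2+\varepsilon\|v\|\,\|\nabla v\|\le-\frac{\lambda_1}2\|v\|^2 .
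\]
Use this on $[1,T-1]$, and use the smoothing bounds behind \eqref{fact} on $[0,1]$ and $[T-1,T]$. For $T\ge2$ this gives
\[
\|\Phi(g,u_0)\|_X\le Ce^{-\lambda_1T/2}.
\]
By Cauchy's estimate, if $T$ is large, then $\Phi(\cdot,u_0)$ maps the real ball $\|g\|_X\le\varepsilon/2$ into itself and is a contraction there.

For every $W$ in (a), the function $W+\log z$, normalized to lie in $X$, is a fixed point of $\Phi(\cdot,u_0)$. By \eqref{cost} it lies in this ball when $T$ is large. This proves uniqueness. The scheme \eqref{iter} is the iteration of $\Phi(\cdot,u_0)$ starting from $g=0$.
\end{proof}

\section{Initial states with unbounded support}

When $\supp u_0$ is not compact, we can no longer normalize $g$ to be nonpositive on it. Instead we bound the moments of $g_+$ in \eqref{Fq}. The fact that the exponent $2/3$ is less than $1$ is essential here.

\begin{theorem}\label{thtail}
Let $z$ be a probability density on $\M$ with $\log z\in L^\infty_{loc}(\M)$. Assume the Poincar\'e inequality
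\begin{equation}\label{poin}
\int\chi^2z\,dx-\Big(\int\chi z\,dx\Big)^2\le C_P\int|\nabla\chi|^2z\,dx
\end{equation}
for all bounded $\chi\in H^1_{loc}(\M)$. Let $u_0=\rho z\,dx$ be a probability measure with $\rho\in L^p(z)$ for some $1<p<\infty$. Then for every $T>0$ there exists $W\in L^\infty_{loc}(\M)$, independent of time, such that $u(\cdot,T)=z$. The conclusions of Theorem \ref{thmain} (b) hold for $W$.
\end{theorem}

\begin{proof}
In Steps 1 and 2 we assume that $u_0$ has compact support, and prove bounds that do not depend on this support. Let $g_j\to g$ be the functions constructed in the proof of Theorem \ref{thmain} (a). Add the same constant to all of them, so that $0$ is a median of $g$ with respect to $z\,dx$. Put
\[
N(q)=1+\|g_+\|_{L^q(u_0)} .
\]
Since $g_j\to g$ uniformly on $\supp u_0$, estimate \eqref{Fq} gives
\begin{equation}\label{Fj}
\limsup_j\|F_j\|_{L^q(z_j)}\le CT^{-1}q^2N(q)^{2/3}.
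\end{equation}

\medskip
{\it Step 1. Moments of $g_+$.}

Let $q\ge2$ and $\ell>0$. Put $\chi_j=\min\{(g_j)_+,\ell\}^{q/2}$ and $\chi=\min\{g_+,\ell\}^{q/2}$. Test \eqref{ell} on $D_j$ with $\min\{(g_j)_+,\ell\}^{q-1}$. As $|w_j|=F_j$ where $g_j>0$, we get
\[
\frac{4(q-1)}{q^2}\int|\nabla\chi_j|^2z_j\,dx\le\|F_j\|_{L^q(z_j)}\Big(\int\chi_j^2z_j\,dx\Big)^{1-1/q}.
\]
The $\chi_j$ are uniformly bounded and tend to $\chi$ locally uniformly, while $z_j\to z$ in $L^1$. So the last integral converges. On the left we use weak lower semicontinuity. With \eqref{Fj}, this yields
\[
\int|\nabla\chi|^2z\,dx\le CT^{-1}q^3N(q)^{2/3}\Big(\int\chi^2z\,dx\Big)^{1-1/q}.
\]
The function $\chi$ vanishes on a set of $z\,dx$ measure at least $1/2$. Hence \eqref{poin} gives $\int\chi^2z\,dx\le2C_P\int|\nabla\chi|^2z\,dx$. Letting $\ell\to\infty$, we obtain
\begin{equation}\label{gz}
\|g_+\|_{L^q(z)}\le CC_PT^{-1}q^3N(q)^{2/3}.
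\end{equation}

Let $\kappa=p/(p-1)$. By H\"older's inequality,
\[
\|g_+\|_{L^q(u_0)}\le\|\rho\|_{L^p(z)}^{1/q}\,\|g_+\|_{L^{\kappa q}(z)}.
\]
Together with \eqref{gz}, this shows that
\[
N(q)\le C_1q^3N(\kappa q)^{2/3},\qquad q\ge2,
\]
where $C_1\ge1$ depends only on $C_P$, $T$, $p$ and an upper bound for $\|\rho\|_{L^p(z)}$. The function $N$ is bounded, because $g$ is bounded on $\supp u_0$. We may therefore iterate, and find
\begin{equation}\label{Nq}
\log N(q)\le\sum_{l=0}^\infty\Big(\frac23\Big)^l\log\big(C_1\kappa^{3l}q^3\big)<\infty .
\end{equation}

\medskip
{\it Step 2. Local bounds.}

Let $\Omega'\Subset\Omega\Subset\M$ be connected open sets with $\int_{\Omega'}z\,dx>1/2$. Then $g\ge0$ somewhere in $\Omega'$. By \eqref{Fj}, \eqref{gz} and \eqref{Nq}, Lemma \ref{leloc} applies to $g_j$ for large $j$. It gives
\begin{equation}\label{gloc}
\|g\|_{C^\alpha(\Omega')}\le C,
\end{equation}
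where $\alpha$ and $C$ depend on $u_0$ only through $p$ and an upper bound for $\|\rho\|_{L^p(z)}$.

\medskip
{\it Step 3. Removing the compact support.}

For general $u_0$, let $u_0^k$ be its normalized restriction to the ball of radius $k$ about a fixed point. For large $k$, its density with respect to $z\,dx$ has norm at most $2\|\rho\|_{L^p(z)}$ in $L^p(z)$. Let $g^k$ be the corresponding function from Steps 1 and 2, and let $G^k$ be the heat kernel of the potential $g^k-\log z$. Then
\[
e^{g^k(x)}=\int G^k(x,T,y)\,du_0^k(y).
\]
By \eqref{gloc}, a subsequence of $g^k$ converges locally uniformly to some $g$. Put $W=g-\log z$. We have $u_0^k\to u_0$ in total variation. By Lemma \ref{lestab}, the bound \eqref{gub} and dominated convergence, $e^{g(x)}=\int G(x,T,y)\,du_0(y)$. Thus $u(\cdot,T)=z$.

The proof of Theorem \ref{thmain} (b) did not use the compactness of $\supp u_0$, so it applies here as well.
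\end{proof}

\begin{remark}
Let $z$ be the convolution of a compactly supported probability measure on $\R^n$ with an isotropic Gaussian. Then \eqref{poin} holds by \cite{BGMZ}, and $z\ge ce^{-C|x|^2}$. If $u_0$ is any nondegenerate Gaussian, it follows that $\int u_0^pz^{1-p}dx<\infty$ for $p$ close to $1$. So \eqref{sde}, with one fixed smooth $W$, carries $u_0$ exactly to $z$ in any prescribed time.
\end{remark}

\begin{remark}
We do not know whether Theorem \ref{thmain} (a) holds for every probability measure $u_0$ on a noncompact manifold. Uniqueness of $W$ is claimed only in the situation of Theorem \ref{thmain} (c), and we do not claim that the power $T^{-2}$ in \eqref{cost} is sharp.
\end{remark}

\section{Prescribing the heat kernel of a Schr\"odinger operator}

In this last section, we apply Lemma \ref{lemono} to a time independent control which multiplies the solution.

\begin{proposition}\label{prV}
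Let $\M$ be compact, let $T>0$, and let $u_0$ be a probability measure on $\M$. For every positive $z\in C^\infty(\M)$ there is $V\in C^\infty(\M)$ such that
\[
e^{T(\Delta-V)}u_0=z .
\]
In particular, $z$ is the heat kernel of some operator $\Delta-V$, at time $T$ and with any prescribed pole.
\end{proposition}

\begin{remark}
This is an existence theorem for the inverse potential problem with final data, in every dimension and without smallness or monotonicity assumptions. For the question of uniqueness in problems of this kind, see \cite{Is}, \cite{CY} and the counterexample in \cite{CK}.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prV}]
Adding a constant to $V$ multiplies the final state by a positive constant. So we may assume $\int z\,dx=1$, and it is enough to reach a positive multiple of $z$.

For $V\in C(\M)$, let $\lambda$ be the largest eigenvalue of $H=\Delta-V$. Let $\phi$ be the positive eigenfunction with $\min\phi=1$. For a probability measure $\mu$ and $0\le s\le1$, set
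\[
c=\frac{\int z\phi\,dx}{\int\phi\,d\mu},\qquad v(\cdot,t)=c\,e^{t(H-\lambda)}\mu,\qquad
\Phi_s(V,\mu)=\frac{\Delta z-s\,\partial_tv(\cdot,T)}z .
\]
The eigenvalue $\lambda$ is simple, so $\lambda$ and $\phi$ depend continuously on $V$. By the Harnack inequality, $c$ is bounded for $V$ in bounded sets. Parabolic smoothing then shows that $\Phi_s(\cdot,\mu)$ is continuous and compact on $C(\M)$.

A fixed point satisfies $Hz=s(H-\lambda)v(\cdot,T)$. Pairing with $\phi$ gives $\lambda=0$, and so
\[
H\big(z-s\,v(\cdot,T)\big)=0.
\]
If $\mu=z\,dx$, then $c=1$. The spectral theorem then gives $Hz=0$, that is, $V=\Delta z/z$. If $s=1$, then $z-v(\cdot,T)$ is both proportional and orthogonal to $\phi$. Hence $v(\cdot,T)=z$, and $V$ is smooth by the same bootstrap as before.

The map $\Phi_0$ is constant. Using the two homotopies from the proof of Lemma \ref{leD}, it therefore suffices to bound the fixed points of $\Phi_1(\cdot,\mu)$ uniformly in $\mu$.

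For such a fixed point, $V=\Delta z/z-w$ with $w=\partial_t\log v(\cdot,T)$. The function $h=v/\phi$ solves $\partial_th=Lh$ with $W=-2\log\phi$, and $h^2d\pi=v^2dx$. By \eqref{mono2} with $a=\pm2$ and $t_0=T/2$,
\[
\int e^{\pm Tw}z^2\,dx\le\int v(\cdot,T/2)^2\,dx=c\int z\,d\mu\le C\max\phi .
\]
With $q=n+1$, it follows that
\begin{equation}\label{Vq}
\|V\|_{L^q}\le C\,(1+\log\max\phi).
\end{equation}

On the other hand, $\Delta\phi=V\phi$. The Harnack inequality for this equation holds with a fixed constant on small balls of radius $r$, as long as $r^{2-n/q}\|V\|_{L^q}\le1$. Any two points are joined by a chain of at most $C/r$ such balls. Therefore
\[
\log\max\phi\le C\,(1+\|V\|_{L^q})^{(n+1)/(n+2)}.
\]
Together with \eqref{Vq}, this gives $\max\phi\le C$.

So $W$ and $\|h(\cdot,T/2)\|_{L^2(\pi)}$ are bounded. By the spectral theorem, $\partial_th(\cdot,3T/4)$ is bounded in $L^2(\pi)$. By \eqref{gub}, $\partial_th(\cdot,T)$ is then bounded in $L^\infty$. Hence $\|V\|_\infty\le C$, and the Leray--Schauder theorem completes the proof.
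\end{proof}

\end{document}
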